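# A simple proof that updated beliefs are beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fagin and Halpern proved that conditioning every probability function consistent with a belief function, and then taking the lower envelope, yields another belief function. We give a short proof of their theorem. View the belief function as a random set, and draw independent copies until one lies inside the conditioning event $B$. The part of $B$ covered by these draws is a random set that represents the conditional belief. The proof is self-contained, applies to infinite as well as finite sample spaces, and never computes the conditional mass function.

## 1 Introduction

Why should conditioning a belief function produce a belief function? Fagin and Halpern [FH90] define the *conditional belief* $Bel(A|B)$ as the infimum of $Pr(A|B)$ over the probability functions $Pr$ consistent with $Bel$. An infimum of probability functions can easily violate the axioms for belief functions. The main theorem of [FH90] says that this one never does.

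The original proof defines candidate masses by a recursion with subtractions. It then needs a combinatorial argument, deferred to the full version of that paper, to show that they are nonnegative. Fagin and Halpern also report a different proof by Zhang, which they describe as complicated as well. Later proofs were given by Jaffray [Jaf92], who found an explicit expression for the conditional masses, and by Sundberg and Wagner [SW92], who developed a calculus of finite differences for products and quotients.

Our proof starts from a familiar way of sampling from $Pr(\cdot|B)$: draw points until one lands in $B$. We do the same with sets. On a finite space, $Bel(A)$ is the probability that a certain random set is contained in $A$. Draw copies of this set until one lands inside $B$, and let $Y$ consist of all points of $B$ seen along the way. Then $Y \subseteq A$ exactly when a subset of $A \cap B$ is drawn before any set that meets $\overline{A} \cap B$. This happens with probability

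$$\frac{Bel(A \cap B)}{Bel(A \cap B) + Pl(\overline{A} \cap B)},$$

which is the known formula for $Bel(A|B)$. So conditional belief also comes from a random set, and is therefore a belief function.

In Section 2 we state the results and illustrate the construction on the three prisoners problem. In Section 3 we compare the argument with earlier ones, and Section 4 concludes. The appendix gives complete proofs, including proofs of the known facts just used.

## 2 Updating by repeated sampling

Let $S$ be any nonempty set. A *belief function* on $S$ is a function $Bel: 2^S \to [0,1]$ with the following properties [Sha76]:

**B0.** $Bel(\emptyset) = 0$

**B1.** $Bel(A) \geq 0$

**B2.** $Bel(S) = 1$

**B3.** $Bel(A_1 \cup \dots \cup A_k) \geq \sum_{\emptyset \neq I \subseteq \{1,\ldots,k\}} (-1)^{|I|+1} Bel(\bigcap_{i \in I} A_i)$.

Its *plausibility function* is $Pl(A) = 1 - Bel(\overline{A})$. Write $\mathcal{P}_{Bel}$ for the set of probability functions $Pr$ on $2^S$ with $Pr(C) \geq Bel(C)$ for every $C$.[1] Taking complements shows that these also satisfy $Pr(C) \leq Pl(C)$. When $Bel(B) > 0$, set

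$$Bel(A|B) = \inf_{Pr \in \mathcal{P}_{Bel}} Pr(A|B), \qquad Pl(A|B) = \sup_{Pr \in \mathcal{P}_{Bel}} Pr(A|B).$$

We first need the value of the infimum.

**Theorem 2.1:** *If $Bel(B) > 0$, then for every $A \subseteq S$ the infimum above is attained, and*

$$Bel(A|B) = \frac{Bel(A \cap B)}{Bel(A \cap B) + Pl(\overline{A} \cap B)}.$$

This formula appears in [FH90], where it is traced to [Dem67] and [Wal81], among others. We reprove it by Dempster's device of choosing a point from a random set.

Each instance of B3 mentions only finitely many sets, so we can work in one finite algebra $\mathcal{A}$ of subsets of $S$ at a time. Say that a random set $X$ *represents* a function $f$ *on* $\mathcal{A}$ if its values are nonempty members of $\mathcal{A}$ and

$$\mathbf{P}(X \subseteq C) = f(C) \quad \text{for all } C \in \mathcal{A}.$$

Here $\mathbf{P}$ denotes probability in the experiment that produces $X$. Every belief function has such a representation (Proposition A.1 below). For finite $S$, the reader may take $\mathcal{A} = 2^S$ throughout.

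The next theorem is our contribution.

**Theorem 2.2:** *Let $\mathcal{A}$ be a finite algebra containing $B$, where $Bel(B) > 0$. Let $X_1, X_2, \ldots$ be independent copies of a random set representing $Bel$ on $\mathcal{A}$, and let $T$ be the first index with $X_T \subseteq B$. Then*

$$Y = B \cap (X_1 \cup \dots \cup X_T)$$

*represents $Bel(\cdot|B)$ on $\mathcal{A}$.*

The ingredients of this construction are old. Waiting for the first trial in which $B$ holds is rejection sampling, and van Fraassen [vF76] used it to give conditionals their probabilities. Taking the union of independent random sets is the disjunctive rule of combination [DP86]. We have not seen the two put together to describe conditional belief.

The theorem of Fagin and Halpern now follows by inclusion-exclusion.

**Theorem 2.3:** ([FH90]) *If $Bel$ is a belief function on an arbitrary set $S$ and $Bel(B) > 0$, then $Bel(\cdot|B)$ is a belief function, and its plausibility function is $Pl(\cdot|B)$.*

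**Example:** In the three prisoners problem, as modeled in [FH90], the outcome $(x,y)$ means that prisoner $x$ is pardoned and the jailer names $y$ as one who will be executed. The random set is equally likely to be each of

$$\textit{lives-a} = \{(a,b),(a,c)\}, \quad \textit{lives-b} = \{(b,c)\}, \quad \textit{lives-c} = \{(c,b)\}.$$

We condition on the jailer naming $b$, that is, on $B = \{(a,b),(c,b)\}$. Sampling stops at the first draw of *lives-c*, and draws of *lives-b* add nothing to $Y$. By symmetry, *lives-a* appears before we stop with probability $1/2$. Hence $Y$ is equally likely to be $B$ or $\{(c,b)\}$. It is never contained in *lives-a*, and meets it half the time, so $Bel(\textit{lives-a}|B) = 0$ and $Pl(\textit{lives-a}|B) = 1/2$. ∎

---

[1] For infinite $S$, probability functions on $2^S$ are understood to be finitely additive. Otherwise $\mathcal{P}_{Bel}$ could be empty, as it would be for the belief function on the integers that is 1 on cofinite sets and 0 elsewhere. Alternatively, one can require countable additivity and let $Pr$ be defined, and dominate $Bel$, on any $\sigma$-algebra containing $A$ and $B$. The proof of Theorem 2.1 gives the same infimum under that reading, without its compactness step.

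## 3 Random sets and mass functions

On a finite space, the distribution of a representing random set is the *mass function*, or Möbius transform, of the belief function. The proofs of Fagin and Halpern, Jaffray, and Sundberg and Wagner study the Möbius transform of the quotient in Theorem 2.1. Their work lies in computing it or in controlling its sign.

We can see precisely what sampling saves in the original proof. Consider the sets of positive mass that meet $B$, with their masses rescaled to sum to 1. Let the $B_i$ be those inside $B$, with rescaled masses $\beta_i$, and let the $A'_j$ be the others, with rescaled masses $\alpha_j$. The recursion in [FH90] amounts to defining numbers $w(i,J)$ by

$$\sum_{J' \subseteq J} w(i,J') = \frac{\beta_i}{1 - \sum_{j \in J} \alpha_j}.$$

The candidate masses are sums of these numbers, and their nonnegativity is the difficult step.

Now run our experiment, ignoring draws that miss $B$. The right side equals $\sum_{n \geq 0} (\sum_{j \in J} \alpha_j)^n \beta_i$. This is the probability of stopping at $B_i$ after seeing only sets $A'_j$ with $j \in J$. By uniqueness of the solution, $w(i,J)$ is the probability of stopping at $B_i$ after seeing *exactly* those sets. So the numbers whose sign was in question are probabilities. Our proof does not need to introduce them at all.

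The closest earlier work is Jaffray's. The distribution of $Y$ can be written as a series over all finite runs of the experiment. Since mass functions are unique, this series must agree with his expression, and we claim no new formula for the masses. The simplification is that no such formula has to be derived or verified. We calculate only the probability of the event $Y \subseteq A$, for which each draw has just three relevant outcomes.

For the same reason, we need no rules for differences of products or quotients. Those rules do give Sundberg and Wagner a further result, which we do not reprove: conditioning preserves $r$-monotonicity for each fixed $r$.[2]

---

[2] Our account of [Jaf92] and [SW92] rests on their abstracts, the opening of [SW92], and the summary of [Jaf92] in [GM17], rather than on their full texts. We know Zhang's proof only from its mention in [FH90].

## 4 Conclusions

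Conditional belief is a belief function because it describes the outcome of a sampling experiment. The same experiment also relates it to Dempster's conditioning. To sample from Dempster's conditional $Bel(\cdot\|B)$, one stops at the first draw that *meets* $B$ and keeps its intersection $Z$ with $B$ (compare [Wil91]). To sample from $Bel(\cdot|B)$, one keeps collecting points until a draw is *contained in* $B$. On every run $Z \subseteq Y$, which explains the known inequalities

$$Bel(A|B) \leq Bel(A\|B) \leq Pl(A\|B) \leq Pl(A|B).$$

The two rules differ only in when they stop.

## Appendix: Proof of Theorem 2.3

We begin with the standard existence of a mass function, proved here for completeness.

**Proposition A.1:** ([Sha76]) *A belief function is represented by a random set on every finite algebra $\mathcal{A}$.*

**Proof:** If $F \in \mathcal{A}$ is the union of the distinct atoms $D_1, \ldots, D_k$, put

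$$m(F) = \sum_{I \subseteq \{1,\ldots,k\}} (-1)^{|I|} Bel\Big(F \setminus \bigcup_{i \in I} D_i\Big).$$

Then $m(\emptyset) = 0$, and $m(F) = Bel(F) \geq 0$ when $k = 1$. When $k \geq 2$, the inequality $m(F) \geq 0$ is B3 for the sets $F \setminus D_i$. Möbius inversion gives $\sum_{F \subseteq C} m(F) = Bel(C)$ for $C \in \mathcal{A}$. In particular, the masses sum to 1. Let $X$ equal $F$ with probability $m(F)$. ∎

The next two proofs share some notation. Fix $A$ and $B$ with $Bel(B) > 0$, and let $X$ represent $Bel$ on a finite algebra $\mathcal{A}$ containing both sets. Call a nonempty set

- *good* if it is contained in $A \cap B$,
- *bad* if it meets $\overline{A} \cap B$,
- *neutral* otherwise.

These cases are mutually exclusive. The set $X$ is good with probability $p = Bel(A \cap B)$ and bad with probability $q = Pl(\overline{A} \cap B)$. **No subset of $B$ is neutral**, so $p + q \geq Bel(B) > 0$.

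**Proof of Theorem 2.1:** Every $Pr \in \mathcal{P}_{Bel}$ has $Pr(A \cap B) \geq p$, $Pr(\overline{A} \cap B) \leq q$, and $Pr(B) > 0$. Hence $Pr(A|B) \geq p/(p+q)$.

To attain this bound, choose a point $s(F)$ in each nonempty $F \in \mathcal{A}$. Take it in $A \cap B$ if $F$ is good, in $\overline{A} \cap B$ if $F$ is bad, and outside $B$ if $F$ is neutral. Since $s(X) \in X$, the distribution $Pr$ of $s(X)$ satisfies

$$Pr(A \cap B) = p, \qquad Pr(\overline{A} \cap B) = q, \qquad Pr(C) \geq Bel(C) \text{ for all } C \in \mathcal{A}. \tag{1}$$

If $S$ is finite, take $\mathcal{A} = 2^S$, and we are done.

In general, the probability functions on $2^S$ satisfying (1) form a nonempty closed subset $K_{\mathcal{A}}$ of the compact product space $[0,1]^{2^S}$. As $\mathcal{A}$ ranges over the finite algebras containing $A$ and $B$, these sets have the finite intersection property, because finitely many finite algebras lie in a common one. So some $Pr$ belongs to all of them. It lies in $\mathcal{P}_{Bel}$ and has $Pr(A|B) = p/(p+q)$. ∎

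**Proof of Theorem 2.2:** Since $Bel(B) > 0$, the index $T$ is finite with probability 1. The set $Y$ belongs to $\mathcal{A}$, and is nonempty because it contains $X_T$.

Fix $A \in \mathcal{A}$, and let $X_N$ be the first draw that is not neutral. Since $X_T \subseteq B$, we have $N \leq T$. If $X_N$ is bad, it puts a point of $\overline{A} \cap B$ into $Y$, so $Y \not\subseteq A$. If $X_N$ is good, then $T = N$ and none of $X_1, \ldots, X_T$ is bad, so $Y \subseteq A$. Therefore

$$\mathbf{P}(Y \subseteq A) = \mathbf{P}(X_N \text{ is good}) = \sum_{n \geq 0} (1-p-q)^n p = \frac{p}{p+q} = Bel(A|B). \quad ∎$$

**Proof of Theorem 2.3:** Given $A_1, \ldots, A_k \subseteq S$, let $\mathcal{A}$ be the finite algebra generated by these sets and $B$, and take $Y$ from Theorem 2.2. Axioms B0–B2 hold because $Y$ is a nonempty subset of $S$. By inclusion-exclusion,

$$\begin{aligned}
Bel\Big(\bigcup_i A_i \,\Big|\, B\Big) &= \mathbf{P}\Big(Y \subseteq \bigcup_i A_i\Big) \;\geq\; \mathbf{P}(Y \subseteq A_i \text{ for some } i) \\
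&= \sum_{I \neq \emptyset} (-1)^{|I|+1}\, \mathbf{P}\Big(Y \subseteq \bigcap_{i \in I} A_i\Big) \\
&= \sum_{I \neq \emptyset} (-1)^{|I|+1} Bel\Big(\bigcap_{i \in I} A_i \,\Big|\, B\Big).
\end{aligned}$$

This is B3. Finally, taking the supremum over $\mathcal{P}_{Bel}$ in $Pr(A|B) = 1 - Pr(\overline{A}|B)$ gives $Pl(A|B) = 1 - Bel(\overline{A}|B)$. ∎

## References

[Dem67] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

[DP86] D. Dubois and H. Prade. A set-theoretic view of belief functions. *International Journal of General Systems*, 12:193–226, 1986.

[FH90] R. Fagin and J. Y. Halpern. A new approach to updating beliefs. In *Proc. Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. arXiv:1304.1119.

[GM17] R. Gong and X.-L. Meng. Judicious judgment meets unsettling updating: dilation, sure loss, and Simpson's paradox. arXiv:1712.08946, 2017.

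[Jaf92] J.-Y. Jaffray. Bayesian updating and belief functions. *IEEE Transactions on Systems, Man, and Cybernetics*, 22:1144–1152, 1992.

[Sha76] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[SW92] C. Sundberg and C. Wagner. Generalized finite differences and Bayesian conditioning of Choquet capacities. *Advances in Applied Mathematics*, 13:262–272, 1992.

[vF76] B. C. van Fraassen. Probabilities of conditionals. In W. L. Harper and C. A. Hooker, editors, *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, volume I. Reidel, 1976.

[Wal81] P. Walley. Coherent lower (and upper) probabilities. Technical report, University of Warwick, 1981.

[Wil91] N. Wilson. A Monte-Carlo algorithm for Dempster-Shafer belief. In *Proc. Seventh Conference on Uncertainty in Artificial Intelligence*, 1991. arXiv:1303.5757.
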